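\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\bf E}}
\newcommand{\PP}{{\bf P}}
\newcommand{\one}{{\bf 1}}
\newcommand{\head}[1]{\par\vspace{3mm}{\bf #1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf NON-IMPROVABLE UNIFORM CONFIDENCE BANDS}\\[2mm]
{\bf UNDER NOISE WITH HEAVY TAILS,}\\[2mm]
{\bf with an exact entropy criterion for three or more observations.}\\[4mm]
{\sc Abstract.}
\end{center}

An unknown continuous function on a compact metric space is observed $n$ times with i.i.d.\ additive noise. The noise is a continuous centered field vanishing at a given point. The tails of its increments, divided by the distance, are bounded by a given regularly varying function $T$ of index $-r<-1$. For $n\ge3$ and error probability $\delta\le1/20$ we find the minimax width of a uniform confidence band, up to constants depending only on $T$.

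In particular, a band of finite width exists if and only if
$\int_0^1N(\epsilon)\,T^{\lceil n/2\rceil}(1/\epsilon)\,d\epsilon/\epsilon<\infty$, where $N$ is the covering number. For power tails this is strictly weaker than the condition obtained by chaining sample medians. An example shows that the criterion is false for $n\le2$.

\section{Introduction. Notations. Statement of problem.}

Let $\zeta\ge1$ be a random variable (r.v.) whose tail $T(x)=\PP(\zeta>x)$ is regularly varying of index $-r$, $r>1$. For instance, $T(x)=x^{-r}\log^\gamma(x)L(\log x)$ for large $x$, with $L$ slowly varying. By Potter's bounds \cite[Theorem 1.5.6]{BGT} there is $A\ge1$ such that for all $\lambda\ge1$
$$
T(\lambda x)\le A\lambda^{-1}T(x)\quad(x\ge1),\qquad
T(x)\le A\lambda^{r+1}T(\lambda x)\quad(x>0). \eqno(1.1)
$$

Let $(V,d)$ be a compact metric space of diameter $\Delta>0$ with a marked point $v_0$. We write $B(v,\epsilon)$ for closed balls, $N(\epsilon)$ for the least number of such balls covering $V$, $H=\log N$, and $\|\cdot\|$ for the norm of $C(V)$. A random element $\xi$ of $C(V)$ is an {\it admissible noise} if
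$$
\xi(v_0)=0,\qquad \E\xi(v)=0,\qquad
\PP\big(|\xi(v)-\xi(w)|>x\,d(v,w)\big)\le T(x) \eqno(1.2)
$$
for all $v,w\in V$, $x>0$. We observe
$$
\eta_i(v)=\theta(v)+\xi_i(v),\qquad v\in V,\quad i=1,\dots,n, \eqno(1.3)
$$
where $\theta\in C(V)$ is unknown and the $\xi_i$ are independent copies of an admissible noise with unknown law.

An {\it estimator} is a universally measurable map $\hat\theta:C(V)^n\to C(V)$; it may depend on $d,T,n,\delta$. Let $R_n(\delta)\in[0,\infty]$ be the infimum of those $x$ for which some estimator satisfies
$$
\PP(\|\hat\theta-\theta\|>x)\le\delta
$$
for every $\theta$ and every admissible noise.

The scheme (1.3) is the statistical application in Section 7 of E.~Ostrovsky and L.~Sirota \cite{OS}, and the tail bound in (1.2) corresponds to their inequality (7.7). They center the band at the sample mean. Its width is of order $b(n)/n$, where $b(n)$ is the natural norming sequence, and their assumption is
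$$
\int_0^1N^{1/r}(\epsilon)\,H^{(\gamma+1)/r}(\epsilon)\,L^{1/r}(H(\epsilon))\,d\epsilon<\infty, \eqno(1.4)
$$
a condition of the type introduced by G.~Pisier \cite{Pisier}.

\vspace{3mm}
{\bf We ask how far the condition (1.4) and the width of the band can be improved when all estimators are allowed.}
\vspace{3mm}

The answer is a sum of two terms. For the first one, put
$$
\omega(u)=\max\{\E\zeta\chi:\ 0\le\chi\le1,\ \E\chi^2\le u\},\qquad 0\le u\le\infty .
$$
For $0<u\le1$ choose $a>0$ with $\E\min(\zeta/a,1)^2=u$. Writing $\zeta=(\zeta-a)_++\min(\zeta,a)$ and using the Cauchy--Schwarz inequality, we see that the maximum is attained at $\chi_u(\zeta)=\min(\zeta/a,1)$ and
$$
\omega(u)=\E(\zeta-a)_++au. \eqno(1.5)
$$
We also put $\chi_0=0$, and $\chi_u=1$ for $u>1$. The function $\omega$ is non-decreasing, and $\omega(\lambda u)\le\sqrt\lambda\,\omega(u)$ for $\lambda\ge1$; hence it is subadditive. The quantity $\omega(1/n)$ plays the role of $b(n)/n$. If $T(x)\sim x^{-r}$, it is of order $n^{1/r-1}$ for $r<2$ and $n^{-1/2}$ for $r>2$. Define
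$$
\Gamma_n(\delta)=\inf_\mu\sup_{v\in V}\int_0^\Delta
\omega\Big(\frac1n\log\frac1{\delta\,\mu(B(v,\epsilon))}\Big)\,d\epsilon, \eqno(1.6)
$$
where $\mu$ runs over the probability measures on $V$. This term is always finite: $\Gamma_n(\delta)\le\Delta\,\E\zeta$.

For the second term, choose successively $v_m\in V$, $m\ge1$, as far as possible from $\{v_0,\dots,v_{m-1}\}$, and let $\rho_m$ be this largest distance. If $V$ is finite, the sequence stops when $V$ is exhausted. The $\rho_m$ do not increase, the points $v_m$ are dense, and
$$
N(\epsilon)\le1+\#\{m:\rho_m>\epsilon\}\le N(\epsilon/2). \eqno(1.7)
$$
Throughout the paper
$$
k=\lceil n/2\rceil,\qquad m_0=\lceil\delta e^n\rceil,
$$
$$
\Lambda_n(\delta)=\inf\Big\{x>0:\ \sum_{m\ge m_0}T^k(x/\rho_m)\le\delta\Big\}. \eqno(1.8)
$$
For $T(x)=\min(1,x^{-r})$ this equals $\big(\delta^{-1}\sum_{m\ge m_0}\rho_m^{rk}\big)^{1/(rk)}$.

\head{Theorem 1.1.} {\it There are constants $c,C>0$, depending only on $T$, such that for every $(V,d,v_0)$ as above, every $n\ge3$ and every $\delta\in(0,1/20]$}
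$$
c\,[\Gamma_n(\delta)+\Lambda_n(\delta)]\le R_n(\delta)\le C\,[\Gamma_n(\delta)+\Lambda_n(\delta)]. \eqno(1.9)
$$

\head{Corollary 1.1.} {\it Let $n\ge3$ and $\delta\in(0,1/20]$. Then $R_n(\delta)<\infty$ if and only if}
$$
\int_0^1N(\epsilon)\,T^{\lceil n/2\rceil}(1/\epsilon)\,\frac{d\epsilon}\epsilon<\infty. \eqno(1.10)
$$

{\bf Proof.} By (1.1) and dominated convergence, $\Lambda_n(\delta)<\infty$ exactly when $\sum_mT^k(1/\rho_m)<\infty$. Also by (1.1), $\int_0^\rho T^k(1/\epsilon)\,d\epsilon/\epsilon$ is of order $T^k(1/\rho)$ for $\rho\le1$ and fixed $k$. Sum over $\rho=\rho_m$ and use (1.7). $\Box$

\vspace{3mm}
Optimal estimation of one heavy-tailed mean is treated in \cite{DLLO}. Uniform versions appear in \cite{LM}, \cite{Minsker}. Two works are closest to ours.

D.~Bartl and S.~Mendelson \cite{BM} combine optimal scalar estimators with generic chaining. For finite variance and $\delta>e^{-cn}$ they obtain an upper bound of the same nature as $\Gamma_n(\delta)$. Their chain stops at a net of about $e^{cn}$ points, because their unknown means are Lipschitz in the chaining metric. In (1.3) the function $\theta$ is arbitrary, so the smaller scales cannot be discarded.

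I.~Aden-Ali, Y.~Cherapanamjeri, M.~M.~H{\o}gsgaard, K.~G.~Larsen and N.~Zhivotovskiy \cite[Theorem 4.1]{Aden} find the minimax error in $\ell_\infty^M$ for vectors with identity covariance. It is of order $(M/\delta)^{1/(2\lceil n/2\rceil)}$ when $n\lesssim\log(M/\delta)$, and $\sqrt{\log(M/\delta)/n}$ otherwise. Thus the exponent $\lceil n/2\rceil$ is already known for a space with a single scale.

Our main contribution is the way in which infinitely many scales combine. Take $T(x)=\min(1,x^{-r})$. The median of $n$ increments has a tail of order at most $x^{-rk}$, and chaining such medians leads to the condition
$$
\sum_j2^{-j}N^{1/(rk)}(2^{-j})<\infty,\quad\mbox{that is,}\quad\int_0^1N^{1/(rk)}(\epsilon)\,d\epsilon<\infty. \eqno(1.11)
$$
One might expect this to be the answer. But (1.10) only asks that the terms of this series belong to $\ell^{rk}$. From three observations on, an estimator can keep the errors made at distant small scales from adding up at one point.

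Section 2 proves this fact, and Section 3 deduces the upper bound in (1.9). Section 4 contains the lower bound. Section 5 gives examples, including one which shows that $n\ge3$ is needed. Some remarks close the paper.

Unless stated otherwise, $n\ge3$, $\delta\le1/20$, and the positive constants $c,C,C_0,\dots$ depend only on $T$. The values of $c$ and $C$ may change from line to line.

\section{Main result: small scales}

Let $S$ be an at most countable forest. Suppose that each vertex $s$ has a level $j(s)\in\{0,1,\dots\}$, and that levels increase strictly from parent to child. Put $p_s=T(2^{j(s)+1})$. For $W=(W_1,\dots,W_n)\in(\mathbb R^S)^n$ and $z\in\mathbb R^S$ we write $W+z=(W_1+z,\dots,W_n+z)$.

\head{Theorem 2.1.} {\it Let $n\ge3$ and $\sum_sp_s^k\le\delta$. There is a Borel set $G\subset(\mathbb R^S)^n$ with the following properties.

{\rm(i)} If $W_1,\dots,W_n$ are independent and $\PP(|W_i(s)|>y)\le T(2^{j(s)}y)$ for all $i,s$ and $y>0$, then $\PP(W\notin G)\le3\delta/4$.

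{\rm(ii)} If $W\in G$ and $W+z\in G$, then the sum of $|z(s)|$ along any branch of $S$ is at most $C$.}

\vspace{3mm}
Nothing is assumed about the dependence between different vertices. The idea is as follows. A shift $z(t)$ can go unnoticed only where $k$ observations are large together. If some of these are also large at a distant ancestor $s$, they must be large at unusually many descendants of $s$. This property survives the shift. If $z(s)$ were large too, then too many of the shifted observations would be exceptional at $s$.

\head{Proof.} {\bf 1. Definition of $G$.} Put $\ell=\lceil k/14\rceil$. Since $k\ge2$,
$$
\ell-1\le k/14\le\ell\le k/2 .
$$
A {\it block} is a subset of $\{1,\dots,n\}$ with $\ell$ elements. Fix an integer $u\ge1$ and set
$$
y=2^{-u},\quad K=A(8/y)^{r+1},\quad Q=2^{u+2}\,2^nK^k,\quad g=C_0u,\quad\beta=A2^{-g}.
$$
The integer $C_0\ge\log_2A$ will be chosen below. Write $s\ll t$ if $s$ is an ancestor of $t$, $j(s)\ge g$ and $j(t)\ge j(s)+g$. By (1.1),
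$$
p_s\le A2^{-j(s)},\qquad p_t\le\beta p_s\ \mbox{ if } s\ll t,\qquad T(2^{j(s)}y/4)\le Kp_s. \eqno(2.1)
$$
For $I\subset\{1,\dots,n\}$ and $a>0$, let $\one_I^a(s)$ be the indicator that $|W_i(s)|>a$ for all $i\in I$. For a block $B$ and $j(s)\ge g$ define
$$
\nu_s=\sum_{t:\,s\ll t}p_t^k,\qquad
M_B^a(s)=\sum_{t:\,s\ll t}p_t^{k-\ell}\,\one_B^a(t),
$$
$$
\lambda_s=\nu_sp_s^{-3\ell/4}+2Q(\beta p_s)^{k-\ell}.
$$
Call $B$ {\it heavy at $s$} if $M_B^{y/2}(s)>\nu_sp_s^{-3\ell/4}$. Call a vertex $s$ {\it crowded} if $|W_i(s)|>y/4$ for at least $k$ indices $i$.

The set $G$ consists of those $W$ which satisfy (a)--(d) for every $u\ge1$, and also (e).

\begin{itemize}
\item[(a)] There are at most $Q$ crowded vertices.
\item[(b)] If $s\ll t$, $|I|=k$ and $\one_I^y(t)=1$, then no block $B$ disjoint from $I$ has $\one_B^y(s)=1$.
\item[(c)] If $s\ll t$, $|I|=k$ and $\one_I^y(t)=1$, then every block $B\subset I$ with $\one_B^y(s)=1$ has $M_B^y(s)>\lambda_s$.
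\item[(d)] Let $j(s)\ge g$. Let a set $J$ and blocks $B_1,\dots,B_q$, $0\le q\le14$, be pairwise disjoint. If $\one_J^y(s)=1$ and all these blocks are heavy at $s$, then $|J|+3q\ell/4<9k/8$.
\item[(e)] At no vertex do $k$ of the numbers $|W_i(s)|$ exceed $16A$.
\end{itemize}

{\bf 2. Proof of (i).} By (1.1), $T(16A\,2^{j(s)})\le p_s/8$. Hence (e) fails with probability at most $2^n8^{-k}\delta\le\delta/4$.

Fix $u$. By independence and (2.1), $\E\one_I^a(s)\le(Kp_s)^{|I|}$ for $a\ge y/4$. The expected number of crowded vertices is therefore at most $2^nK^k\delta$, and (a) fails with probability at most $2^{-u-2}\delta$.

A vertex has at most one ancestor on each level, so $\sum_{j(s)=j}\nu_s\le\delta$ for each $j\ge g$. Consequently
$$
\Sigma:=\sum_{j(s)\ge g}\nu_sp_s^{\ell/4}\le\delta\sum_{j\ge g}(A2^{-j})^{\ell/4}\le7\delta\beta^{\ell/4}.
$$
There are at most $3^n$ pairs $(I,B)$ in (b). Thus (b) fails with probability at most
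$$
3^nK^n\sum_{j(s)\ge g}\nu_sp_s^\ell\le3^nK^n\Sigma. \eqno(2.2)
$$

For (c), fix $s$ and $B\subset I$, and condition on $(W_i)_{i\in B}$. This determines $\one_B^y(s)$ and $M_B^y(s)$. The conditional probability that $\one_I^y(t)=1$ for some $t$ with $s\ll t$ is at most $K^{k-\ell}M_B^y(s)$. So $(s,B,I)$ violates (c) with probability at most $(Kp_s)^\ell K^{k-\ell}\lambda_s$. In total, (c) fails with probability at most
$$
3^nK^k\sum_{j(s)\ge g}p_s^\ell\lambda_s\le3^nK^k\big(\Sigma+2Q\beta^{k-\ell}\delta\big). \eqno(2.3)
$$

Since $\E M_B^{y/2}(s)\le K^\ell\nu_s$, a given block is heavy at $s$ with probability at most $K^\ell p_s^{3\ell/4}$. (If $\nu_s=0$, it is never heavy.) There are at most $16^n$ choices of $J,B_1,\dots,B_q$, and the events attached to these disjoint sets are independent. Hence (d) fails with probability at most
$$
16^nK^n\sum_{j(s)\ge g}p_s^{9k/8}\le16^nK^n\beta^{k/8}\delta. \eqno(2.4)
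$$

Recall that $n\le2k$, $K\le C^u$, $\ell/4\ge k/56$, $k-\ell\ge k/2$ and $\beta\le1$. The sum of (2.2)--(2.4) is thus at most $\delta\,(C_1^u\beta^{1/56})^k$, where $C_1$ does not depend on $C_0$. Choose $C_0$ so that $C_1^u\beta^{1/56}\le2^{-u-2}$ for all $u\ge1$. Then
$$
\PP(W\notin G)\le\delta/4+\sum_{u\ge1}2^{-u-1}\delta=3\delta/4 .
$$

{\bf 3. Proof of (ii).} Let $W$ and $\widetilde W=W+z$ belong to $G$. A tilde marks quantities computed from $\widetilde W$. We use repeatedly the following observation. If $|z(s)|>2a$, then each $i$ satisfies $|W_i(s)|>a$ or $|\widetilde W_i(s)|>a$, and so one of the two inequalities holds for at least $k$ indices. In particular (e) gives $|z|\le32A$, and (a) gives
$$
\#\{s:|z(s)|>y/2\}\le2Q. \eqno(2.5)
$$

We claim that {\it there is no pair $s\ll t$ with $|z(s)|>2y$ and $|z(t)|>2y$.} Suppose there is one. Exchanging $W$ and $\widetilde W$ if necessary, we find $I$ with $|I|=k$ and $\one_I^y(t)=1$. Put
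$$
F=\{i:|W_i(s)|>y\},\qquad f=|F\cap I|,\qquad J=\{1,\dots,n\}\setminus F.
$$
Then $\widetilde\one_J^y(s)=1$. By (b), $|F\setminus I|\le\ell-1$.

Choose $q=\lfloor f/\ell\rfloor\le14$ disjoint blocks in $F\cap I$, and let $B$ be one of them. By (c), $M_B^y(s)>\lambda_s$. At every vertex where $|z|\le y/2$ we have $\widetilde\one_B^{y/2}\ge\one_B^y$. By (2.5) and (2.1), the other vertices contribute at most $2Q(\beta p_s)^{k-\ell}$ to $M_B^y(s)$. Therefore
$$
\widetilde M_B^{y/2}(s)>\lambda_s-2Q(\beta p_s)^{k-\ell}=\nu_sp_s^{-3\ell/4}.
$$
So all $q$ blocks are heavy at $s$ for $\widetilde W$. But
\begin{align*}
|J|+\tfrac34q\ell&\ge n-f-(\ell-1)+\tfrac34\big(f-(\ell-1)\big)\\
&=n-\tfrac f4-\tfrac74(\ell-1)\ \ge\ 2k-1-\tfrac k4-\tfrac k8\ \ge\ \tfrac98k,
\end{align*}
where the last step uses $k\ge2$. This contradicts (d) for $\widetilde W$ and proves the claim.

By the claim, a branch contains at most $2g=2C_0u$ vertices with $|z|>2^{1-u}$. Indeed, at most $g$ of them have level below $g$, and the rest lie within $g$ consecutive levels. The sum of $|z|$ along the branch is therefore at most
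$$
32A\cdot2C_0+\sum_{u\ge2}2C_0u\,2^{2-u}\le C.\qquad\Box
$$

\section{Main result: the upper bound}

Put $V_0=\{v_0,\dots,v_{m_0-1}\}$. On this finite set we chain scalar estimators, following the idea of \cite{BM}. The scalar estimator is the median of means of \cite{NY}.

\head{Lemma 3.1.} {\it For $1\le h\le3n$ there is a Borel function $\Phi_h:\mathbb R^n\to\mathbb R$ such that $\Phi_h(y_1+z,\dots,y_n+z)=\Phi_h(y_1,\dots,y_n)+z$ and
$$
\PP\big(|\Phi_h(Y_1,\dots,Y_n)|>C_2\,\omega(h/n)\big)\le e^{-h}
$$
for all centered i.i.d.\ $Y_i$ with $\PP(|Y_i|>x)\le T(x)$, $x>0$.}

\head{Proof.} Take $q=\lceil h/3\rceil\le\min(n,h)$ disjoint groups of $M=\lfloor n/q\rfloor\ge n/(2h)$ observations. Let $\Phi_h$ be the lower median of the group means. Truncate the $Y_i$ at $\pm a$, with $a$ as in (1.5) for $u=1/M$. This shows that a group mean has absolute first moment at most
$$
2\E(\zeta-a)_++a/M\le2\omega(1/M)\le3\omega(h/n).
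$$
Take $C_2=12e^6$. By Markov's inequality, the probability that at least $q/2$ group means exceed $C_2\,\omega(h/n)$ in absolute value is at most $2^q(4e^6)^{-q/2}\le e^{-h}$. $\Box$

\head{Lemma 3.2.} {\it There is a Borel set $G_0\subset C(V)^n$ such that $\PP((\xi_i)\notin G_0)\le\delta/4$ for every admissible noise, and such that $(w_i)\in G_0$, $(w_i+z)\in G_0$ imply $\max_{V_0}|z|\le C\,\Gamma_n(\delta)$.}

\head{Proof.} We always include in $G_0$ the requirement $w_i(v_0)=0$. This suffices if $m_0=1$. Let $m_0\ge2$, so that $m_0\le2\delta e^n$. Take $\mu$ for which the supremum in (1.6) is at most $2\Gamma_n(\delta)$, and put $\epsilon_j=2^{-j}\Delta$, $\mu_j(v)=\mu(B(v,\epsilon_j))$.

Let $\pi_0\equiv v_0$. For $j\ge1$ define $\pi_j:V_0\to V_0$ as follows. Pick an unassigned $t\in V_0$ with the largest $\mu_j(t)$, send to $t$ all unassigned points within distance $2\epsilon_j$, and repeat. Then
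$$
\mu_j(\pi_jv)\ge\mu_j(v),\qquad\sum_{t\in\pi_jV_0}\mu_j(t)\le1,\qquad d(\pi_{j-1}v,\pi_jv)\le6\epsilon_j,
$$
and $\pi_jv=v$ for large $j$. For each $j\ge1$ and each pair $(s,t)=(\pi_{j-1}v,\pi_jv)$ we require
$$
\big|\Phi_h\big((w_i(t)-w_i(s))_{i\le n}\big)\big|\le C_2\,d(s,t)\,\omega(h/n),
$$
$$
h=\min\Big\{3n,\ \log\frac{2^{j+3}}{\delta\,\mu_{j-1}(s)\mu_j(t)}\Big\}.
$$
The requirements with $h<3n$ fail with total probability at most $\sum_j2^{-j-3}\delta=\delta/8$. Those with $h=3n$ depend only on the pair $(s,t)$, so they fail with probability at most $m_0^2e^{-3n}\le\delta/8$.

If $(w_i)$ and $(w_i+z)$ meet all the requirements, then $|z(t)-z(s)|\le12C_2\epsilon_j\omega(h/n)$ for each pair. By subadditivity of $\omega$, for $v\in V_0$
$$
|z(v)|\le C\sum_{j\ge1}\epsilon_j\Big[\omega\Big(\frac1n\log\frac1{\delta\mu_j(v)}\Big)+(j+3)\,\omega(1/n)\Big]\le C\,\Gamma_n(\delta).
$$
In the last step we used that the integrand in (1.6) does not increase in $\epsilon$ and is at least $\omega(1/n)$. $\Box$

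\head{Theorem 3.1.} {\it For $n\ge3$ and $\delta\le1/20$ we have $R_n(\delta)\le C[\Gamma_n(\delta)+\Lambda_n(\delta)]$.}

\head{Proof.} Let $x>\Lambda_n(\delta)$, and let $S$ be the set of indices $m\ge m_0$ (possibly empty). For $m\in S$ we have $T(x/\rho_m)<1$, so $x/\rho_m\ge1$. Define the level $j(m)\ge0$ by
$$
2^{j(m)}\le x/\rho_m<2^{j(m)+1}. \eqno(3.1)
$$
Then $\sum_Sp_m^k\le\delta$.

Given $m\in S$, let $m_1$ be the first index in $S$ of the same level. Choose $m^-<m_1$ with $d(v_m,v_{m^-})\le\rho_{m_1}\le2^{-j(m)}x$. If $m^-\in S$, it is the parent of $m$; otherwise $m$ is a root. The variables
$$
W_i(m)=x^{-1}\big(\xi_i(v_m)-\xi_i(v_{m^-})\big) \eqno(3.2)
$$
satisfy the hypothesis of Theorem 2.1(i).

Let $G_1$ consist of those elements of $G_0$ whose increments (3.2) lie in $G$. The noise sample belongs to $G_1$ with probability at least $1-\delta$. If $(w_i)$ and $(w_i+z)$ both belong to $G_1$, then following $m,m^-,\dots$ down to $V_0$ gives $|z(v_m)|\le Cx+C\Gamma_n(\delta)$. By density, $\|z\|$ has the same bound.

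As in \cite{LM}, we take any candidate which passes all the tests: $\hat\theta$ is a function with $(\eta_i-\hat\theta)_{i\le n}\in G_1$, or $0$ if there is none. This choice can be made universally measurable, because a Borel subset of a product of two Polish spaces has a universally measurable selector on its projection (the Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris}). When $(\xi_i)\in G_1$, the true $\theta$ is itself a candidate, and so $\|\hat\theta-\theta\|\le Cx+C\Gamma_n(\delta)$. $\Box$

\section{Main result: the lower bound}

We use a standard form of Le Cam's argument.

\head{Lemma 4.1.} {\it Let $\theta,\theta'$ be random functions and $\eta=(\eta_i)_{i\le n}$. Suppose that $(\theta,\eta)$ and $(\theta',\eta)$ have the same law, which is a finite mixture of models $(1.3)$. If $\PP(\|\theta-\theta'\|\ge2a)>2\delta$, then $R_n(\delta)\ge a$. This holds for every $n\ge1$.}

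\head{Proof.} Otherwise some $\hat\theta(\eta)$ is at distance less than $a$ from both $\theta$ and $\theta'$ with probability at least $1-2\delta$. $\Box$

\head{Theorem 4.1.} {\it For $n\ge3$ and $\delta\le1/20$ we have $\Lambda_n(\delta)\le C[R_n(\delta)+\Gamma_n(\delta)]$.}

\head{Proof.} We may assume that $v_{m_0}$ exists. The open balls of radius $\rho_{m_0}/2$ around $v_0,\dots,v_{m_0}$ are disjoint, so for any $\mu$ one of them has measure at most $1/m_0$. Since $\omega(1)\ge1$, this gives $\rho_{m_0}\le2\Gamma_n(\delta)$.

Fix $C_3\ge1$ with $T(C_3/2)\le1/16$. It suffices to prove $R_n(\delta)\ge cx$ whenever $C_3\rho_{m_0}\le x<\Lambda_n(\delta)$. Define levels by (3.1). Take a finite set $\mathcal M$ of indices $m\ge m_0$ with $\sum_{\mathcal M}T^k(x/\rho_m)>\delta$, and put
$$
f_m(v)=\big(1-4d(v,v_m)/\rho_m\big)_+,\qquad m\in\mathcal M.
$$
These functions vanish at $v_0$. If $m<m'$ have the same level, then $d(v_m,v_{m'})\ge\rho_{m'}>(\rho_m+\rho_{m'})/4$, so $f_m$ and $f_{m'}$ have disjoint supports.

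Let $Y_m\in\{0,\pm1\}$ be independent and symmetric, with $\PP(Y_m\ne0)=q_m=8T(2^{j(m)})\le1/2$. Put
$$
\xi=ax\sum_{m\in\mathcal M}Y_mf_m,\qquad a=(32A)^{-2}.
$$
We check that $\xi$ is admissible. Fix $v\ne w$. On each level at most two of the $f_m$ are non-zero at $v$ or at $w$. Let $J$ be the highest level on which such an $m$ has $Y_m\ne0$, with $J=-\infty$ if there is none. Then
$$
|\xi(v)-\xi(w)|\le32a\,2^J\,d(v,w).
$$
For $y\ge1$, (1.1) gives $\PP(2^J>y)\le16\sum_{2^j>y}T(2^j)\le32A\,T(y)$. Hence for $t\ge1$
$$
\PP(32a\,2^J>t)\le32A\,T(32A^2t)\le T(t).
$$
For $t<1$ we have $T(t)=1$. So (1.2) holds.

Since $R_n\ge R_{2k}$, we may use $2k$ observations. Let $\theta=ax\sum\tau_mf_m$, where the $\tau_m$ are uniform on $\{0,1\}$ and independent of each other and of the noise. The observations are determined by the numbers $Z_{m,i}=\tau_m+Y_{m,i}$. Call $m$ {\it ambiguous} if $Z_{m,i}=1$ for $i\le k$ and $Z_{m,i}=0$ for $i>k$. For either value of $\tau_m$ this has probability
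$$
(q_m/2)^k(1-q_m)^k\ge2^kT^k(2^{j(m)})\ge4T^k(x/\rho_m).
$$
Given all the $Z_{m,i}$, the $\tau_m$ are independent, and they are uniform at the ambiguous indices. Obtain $\theta'$ by flipping $\tau_m$ at the first ambiguous index, if there is one. This preserves the joint law with the observations. Moreover $\|\theta-\theta'\|=ax$ with probability at least $1-e^{-4\delta}>2\delta$. Lemma 4.1 completes the proof. $\Box$

\head{Theorem 4.2.} {\it For $n\ge3$ and $\delta\le1/20$ we have $\Gamma_n(\delta)\le C\,R_n(\delta)$.}

\head{Proof.} Put $\phi(h)=\omega(h/n)$ and $\kappa=1/(1+\E\zeta)$. If a field $\eta$ vanishes at $v_0$ and is $\kappa\zeta$-Lipschitz, then $\eta-\E\eta$ is admissible, because $\kappa(\zeta+\E\zeta)\le\zeta$.

{\bf 1. Two points.} Let $\eta(v)=\kappa\zeta\sigma\,d(v,v_0)$ with $\sigma=\pm1$, and let $u=\log(1/\delta)/(2n)$. Under $\PP_0$ take $\E(\sigma|\zeta)=0$, and under $\PP_1$ take $\E(\sigma|\zeta)=\chi_u(\zeta)$. The two mean functions are at distance at least $\kappa\omega(u)\Delta/2$. The likelihood ratio of the sample has second moment at most $(1+u)^n\le\delta^{-1/2}$. So an event of $\PP_0$-probability at most $\delta$ has $\PP_1$-probability at most $\delta^{1/4}<1-\delta$. Hence
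$$
\Delta\,\phi(\log(1/\delta))\le C\,R_n(\delta). \eqno(4.1)
$$

{\bf 2. From measures to trees.} This step is M.~Talagrand's partitioning scheme \cite{Tal}. Put $\epsilon_j=5^{-j}\Delta$ and fix $J\ge2$. Let $F_j\equiv0$ for $j\ge J$. For $j<J$ and $t\in V$ let
$$
F_j(t)=\max\Big\{\epsilon_{j+1}\phi(\log m)+\min_{i\le m}F_{j+2}(t_i)\Big\}, \eqno(4.2)
$$
the maximum being over $m\ge1$ and $t_1,\dots,t_m\in B(t,\epsilon_j)$ at mutual distances greater than $\epsilon_{j+1}$. By compactness each $F_j$ takes finitely many values. Let $F$ be the largest value of $F_0$ and $F_1$.

We build nested partitions into cells with centers. The only cell of level $0$ is $V$, with center $v_0$. To split a cell of level $j$, choose successively $t_l$, $l=1,2,\dots$, maximizing $F_{j+2}$ on the remaining part of the cell. Each time, cut off the remaining points of $B(t_l,\epsilon_{j+1})$ as a new cell with center $t_l$ and number $l$.

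Let $\pi_jv$ and $l_j(v)$ be the center and the number of the level $j$ cell containing $v$. The point $\pi_{j+2}v$ was still available when $\pi_{j+1}v$ was chosen. So for $j<J$
$$
F_j(\pi_jv)\ge\epsilon_{j+1}\phi(\log l_{j+1}(v))+F_{j+2}(\pi_{j+2}v).
$$
Summing, we get $\sum_{j=1}^J\epsilon_j\phi(\log l_j(v))\le2F$.

Put the mass $\prod_{i\le j}(2l_i)^{-2}$ at the center of each cell of level $j=1,\dots,J$. The total is at most $\sum_{j\ge1}(\pi^2/24)^j<1$; complete it to a probability measure $\mu$. For $\epsilon_j\le\epsilon\le\epsilon_{j-1}$ the integrand in (1.6) is at most
$$
\phi(\log(1/\delta))+\sum_{i\le j}\big[2\phi(\log l_i(v))+\phi(\log4)\big].
$$
Therefore
$$
\Gamma_n(\delta)\le C\big[F+\Delta\,\phi(\log(1/\delta))\big]+\epsilon_J\E\zeta. \eqno(4.3)
$$
In view of (4.1), and since $J$ is arbitrary, it remains to prove $F\le CR_n(\delta)$.

{\bf 3. A field on the tree.} Following the maximizers in (4.2) we obtain a finite tree. An inner vertex $t$ of level $j$ has $m_t$ children, of level $j+2$, and carries the weight $a_t=\epsilon_{j+1}\phi(\log m_t)$. The weights along every path from the root to a leaf add up to at least $F$. Choose $a_t'\in[0,a_t]$, going down from the root, so that every such sum equals $F$.

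For a child $s$ of a level $j$ vertex put
$$
h_s=\epsilon_{j+1}/4,\qquad\psi_s(v)=\min\big\{h_s,\ (2h_s-d(v,s))_+\big\}.
$$
The sets $\{\psi_s>0\}$ of siblings are disjoint. Those of the descendants of $s$ lie in $B(s,0.88h_s)$, where $\psi_s=h_s$. We claim that
$$
\sum_s\big(\psi_s(v)-\psi_s(w)\big)_+\le d(v,w). \eqno(4.4)
$$
The vertices contributing to this sum lie on one branch. If there is at most one, (4.4) is clear. Otherwise let $s$ be the oldest. Then $d(v,s)\le0.88h_s$, and the sum is at most $d(w,s)-h_s+h_s/24\le d(v,w)$.

Let each inner vertex $t$ select a child $\tau(t)$, uniformly and independently, and put $u_t=(\log m_t)/(16n)$. Take $\zeta$ independent of $\tau$. Given $\tau$ and $\zeta$, take independent signs $\sigma_s$ with mean $\chi_{u_t}(\zeta)$ if $s=\tau(t)$ for some $t$, and with mean $0$ otherwise. By (4.4) the field
$$
\eta=\frac\kappa2\,\zeta\sum_s\sigma_s\big(\psi_s-\psi_s(v_0)\big)
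$$
is $\kappa\zeta$-Lipschitz. Given $\tau$, its $n$ independent copies form a model (1.3) with
$$
\theta_\tau=\frac\kappa2\sum_t\omega(u_t)\big(\psi_{\tau(t)}-\psi_{\tau(t)}(v_0)\big).
$$

{\bf 4. A second draw.} Draw $\tau'$ from the conditional law of $\tau$ given all the $\zeta_i$ and $\sigma_{s,i}$. This law is a product over $t$. At $t$ it gives the child $s$ a probability proportional to $L_s=\prod_i(1+\chi_{u_t}(\zeta_i)\sigma_{s,i})$.

Let $\E_0$ refer to fair signs, and let $m=m_t\ge2$. Then $\E_0L_s=1$ and $\E_0(L_s-1)^2\le m^{1/16}-1\le m/16$. Hence
$$
\PP(\tau'(t)=\tau(t))\le\frac1m\,\E_0\max_sL_s\le\frac1m\Big(1+\frac m4\Big)\le\frac34 .
$$
Let $Z$ be the sum of $a_t'$ over those $t$ on the path selected by $\tau$ for which $\tau'(t)\ne\tau(t)$. Whether $t$ lies on this path depends only on the selections of its strict ancestors, which are independent of $(\tau(t),\tau'(t))$. Also $a_t'=0$ when $m_t=1$. So $\E Z\ge F/4$. Since $0\le Z\le F$, we get $\PP(Z\ge F/8)\ge1/7>2\delta$.

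Consider $f=\sum_t\omega(u_t)(\psi_{\tau(t)}-\psi_{\tau'(t)})$. Since $\omega(u_t)\ge\phi(\log m_t)/4$, we have $f\ge Z/16$ at the leaf selected by $\tau$. At the leaf selected by $\tau'$ we have $f\le0$. Thus $\|\theta_\tau-\theta_{\tau'}\|\ge\kappa Z/64$, and Lemma 4.1 gives $R_n(\delta)\ge\kappa F/1024$. $\Box$

\vspace{3mm}
Theorem 1.1 follows from Theorems 3.1, 4.1 and 4.2.

\section{Examples}

{\bf Example 5.1. Cubes.} Let $V=[0,1]^D$, $d(v,w)=|v-w|^\alpha$ with $0<\alpha\le1$, and $T(x)\sim x^{-r}\log^\gamma x$. For $n\ge3$ and $\delta\le1/20$, Corollary 1.1 shows that a finite band exists exactly when
$$
\alpha r\lceil n/2\rceil>D,\qquad\mbox{or}\qquad\alpha r\lceil n/2\rceil=D\ \mbox{ and }\ \gamma\lceil n/2\rceil<-1.
$$
Condition (1.4) requires $\alpha r\ge D$, however large $n$ is.

\head{Example 5.2. Large samples.} Fix $V$ and $\delta\le1/20$; constants in this example may depend on both. {\it The width $R_n(\delta)$ is finite for some $n$ if and only if $N(\epsilon)=O(\epsilon^{-D})$ as $\epsilon\to0$ for some $D>0$. In that case $R_n(\delta)\asymp\omega(1/n)$ for all large $n$.}

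Indeed, $R_n(\delta)$ does not increase in $n$, so we may assume $n\ge3$. Condition (1.10) makes $N(\epsilon)T^k(2/\epsilon)$ bounded, which gives necessity.

Conversely, let $N(\epsilon)=O(\epsilon^{-D})$. Then $\rho_m\le Cm^{-1/D}$ by (1.7). For $x=m_0^{-1/(2D)}$ and $m\ge m_0$ we get $T(x/\rho_m)\le Cm^{-1/(2D)}$. So $\Lambda_n(\delta)\le x$ for large $n$. This is exponentially small, while $\omega(1/n)\ge n^{-1/2}$. A measure with $\mu\{v_m\}\ge c(m+1)^{-2}$ satisfies $\mu(B(v,\epsilon))\ge cN^{-2}(\epsilon/2)$. Since $\omega(h/n)\le\sqrt h\,\omega(1/n)$ for $h\ge1$, it follows that $\Gamma_n(\delta)\asymp\omega(1/n)$.

Thus the order in $n$ of the band of \cite{OS} cannot be improved, but it is attained on every space of finite upper box dimension.

\head{Example 5.3. Means, medians, and two observations.} Let $T(x)=\min(1,x^{-r})$, $r>1$. Fix $k\ge1$ and $n\in\{2k-1,2k\}$. {\it There is a compact space on which $(1.10)$ holds, $(1.11)$ fails, and:

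{\rm(i)} no band of finite width centered at the sample mean or at the pointwise sample median has error probability less than $(8k)^{-k}$ for all admissible noises;

{\rm(ii)} if $n\ge3$, then $R_n(\delta)<\infty$ for every $\delta>0$;

{\rm(iii)} if $n\le2$, then $R_n(\delta)=\infty$ for every $\delta\le1/20$.}

Here the median of an even sample is the midpoint of its two central values.

\head{Proof.} Let $V$ consist of the $k$-tuples $v=(v^1,\dots,v^k)$ of infinite binary sequences, and let $v_0$ be zero. Put $d(v,w)=d_j:=2^{-j/r}/j$, where $j$ is the first position at which some components of $v$ and $w$ differ. Then $N(\epsilon)=2^{jk}$ for $d_{j+1}\le\epsilon<d_j$. So the integral in (1.10) behaves like $\sum j^{-rk}<\infty$, and that in (1.11) like $\sum1/j=\infty$. Corollary 1.1 gives (ii).

Fix $J$. For a binary word $U$ of length $J$ which begins with $1$, and a binary sequence $y$, put
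$$
z_U(y)=\sum_{j\le J}j^{-1}\,\one\{\mbox{$y$ and $U$ agree in the first $j$ positions}\}.
$$
Let $U$ be a uniform such word, let $a$ be uniform on $\{1,\dots,k\}$, and let $\sigma=0,1,-1$ with probabilities $1/2,1/4,1/4$, all independent. Define $\xi(v)=c\,\sigma z_U(v^a)$.

If $d(v,w)=d_i$, then $|\xi(v)-\xi(w)|\le c\,l/i$, where $l$ counts the $j\in[i,J]$ such that $U$ agrees with $v^a$ or with $w^a$ in the first $j$ positions. For $q\ge1$ we have $\PP(l\ge q)\le8\cdot2^{-i-q}$. Hence $\E|\xi(v)-\xi(w)|^r\le d_i^r$ for a small $c=c(r)$, and $\xi$ is admissible for every $J$.

With probability at least $(8k)^{-k}$ we have $\sigma_i=1$, $a_i=i$ for $i\le k$, and $\sigma_i=0$ for $i>k$. On this event, consider a point whose components begin with $U_1,\dots,U_k$. There $k$ noise values equal $c\sum_{j\le J}1/j$, and the other $n-k\le k$ vanish. So the mean and the median both err by at least $(c/2)\log J$. Letting $J\to\infty$ proves (i).

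For (iii) it is enough to take $k=1$, $n=2$. Let $\theta=c\sum_U\tau_Uz_U$, with $\tau_U$ independent and uniform on $\{0,1\}$. The disjoint events
$$
\{\sigma_1=1,\ \sigma_2=0,\ \tau_{U_1}=0\},\qquad\{\sigma_1=0,\ \sigma_2=-1,\ \tau_{U_2}=1\}
$$
have probability $1/16$ each. Map one onto the other by changing the signs accordingly, flipping the indicated $\tau_U$, and exchanging $U_1$ with $U_2$. Leave all other outcomes fixed. This involution preserves the probability measure and both observations. With probability $1/8>2\delta$ it moves $\theta$ by at least $c\log J$. Apply Lemma 4.1 and let $J\to\infty$. $\Box$

\section{Concluding remarks}

{\bf A. Noise without a zero.} Suppose that $\xi(v_0)=0$ is replaced by the bound $\PP(|\xi(v)|>\sigma x)\le T(x)$ for all $v$ and $x>0$, with a given $\sigma\ge\Delta/2$. Adjoin to $V$ a new marked point at distance $\sigma$ from all the others, and set $\xi=0$ there. This is exactly the class (1.2) on the enlarged space, so Theorem 1.1 applies.

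\head{B. Very high reliability.} Let $n\ge3$ and $\delta\le e^{-n}$. Then $m_0=1$ and $\Gamma_n(\delta)\le2\rho_1\E\zeta\le C\Lambda_n(\delta)$. The majorizing measure disappears from (1.9):
$$
R_n(\delta)\asymp\inf\Big\{x>0:\ \sum_{m\ge1}T^{\lceil n/2\rceil}(x/\rho_m)\le\delta\Big\}.
$$

\head{C. Scope.} The bounds concern the worst admissible noise; a particular noise law may allow a narrower band. The estimator uses $d$ and $T$, and we give no efficient way to compute it. For $n\le2$ we have shown that (1.10) is not sufficient, but we have not determined the exact condition.

\begin{thebibliography}{99}

\bibitem{Aden} I.~Aden-Ali, Y.~Cherapanamjeri, M.~M.~H{\o}gsgaard, K.~G.~Larsen, N.~Zhivotovskiy. {\it Phase transitions in heavy-tailed mean estimation under $\ell_p$ norms.} arXiv:2611.20176.

\bibitem{BM} D.~Bartl, S.~Mendelson. {\it Uniform mean estimation via generic chaining.} arXiv:2502.15116.

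\bibitem{BGT} N.~H.~Bingham, C.~M.~Goldie, J.~L.~Teugels. {\it Regular Variation.} Cambridge University Press, 1987.

\bibitem{DLLO} L.~Devroye, M.~Lerasle, G.~Lugosi, R.~I.~Oliveira. {\it Sub-Gaussian mean estimators.} Ann. Statist. {\bf 44} (2016), 2695--2725.

\bibitem{Kechris} A.~S.~Kechris. {\it Classical Descriptive Set Theory.} Springer, 1995.

\bibitem{LM} G.~Lugosi, S.~Mendelson. {\it Near-optimal mean estimators with respect to general norms.} arXiv:1806.06233.

\bibitem{Minsker} S.~Minsker. {\it Uniform bounds for robust mean estimators.} arXiv:1812.03523.

\bibitem{NY} A.~S.~Nemirovsky, D.~B.~Yudin. {\it Problem Complexity and Method Efficiency in Optimization.} Wiley, 1983.

\bibitem{OS} E.~Ostrovsky, L.~Sirota. {\it Non-improved uniform tail estimates for normed sums of independent random variables with heavy tails, with applications.} arXiv:1110.4879.

\bibitem{Pisier} G.~Pisier. {\it Conditions d'entropie assurant la continuit\'e de certains processus et applications \`a l'analyse harmonique.} S\'eminaire d'Analyse Fonctionnelle 1979--1980, \'Ecole Polytechnique.

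\bibitem{Tal} M.~Talagrand. {\it Majorizing measures: the generic chaining.} Ann. Probab. {\bf 24} (1996), 1049--1103.

\end{thebibliography}

\end{document}
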